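# ADAFACTOR BEYOND RANK ONE: LOW-RANK ADAPTIVITY IN POLYNOMIAL TIME AND A SQUARE-ROOT MEMORY BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adafactor saves memory by restricting the entrywise preconditioner of an $n\times m$ weight matrix to rank one. Higher rank leads to nonnegative matrix factorization, which is intractable in general. We give a polynomial-time optimizer that uses $\tilde O(r(m+n))$ bits, workspace included, and whose regret is within a factor $O(\sqrt{\log 2r})$ of the bound for the best nonnegative rank-$r$ preconditioner in hindsight. On non-convex smooth problems, it attains Adam's dimension-free rate up to logarithms whenever the sub-Gaussian noise scales have nonnegative rank $r$. The memory is nearly optimal among entrywise optimizers. For tensors with $d$ entries and even order, unfolding gives the same guarantees with $\tilde O(r\sqrt d)$ bits. Under the sparse learning-parity-with-noise assumption, no polynomial-time entrywise optimizer obtains this regret with $d^{1/2-\delta}$ bits, even though the target preconditioner can have far fewer parameters.

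## 1 INTRODUCTION

AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) solve

$$\min_{X\in\mathbb R^{n\times m}} f(X)=\mathbb E[l(X;Z)]$$

by dividing each entry of the stochastic gradient by its own scale. The matrix of scales, which we call the preconditioner, is as large as the weights. Adafactor (Shazeer & Stern, 2018) drops momentum and keeps a rank-one preconditioner, so it stores $m+n$ numbers.

The paper *Convergence of Adafactor under Non-Convex Smooth Stochastic Optimization* (Anonymous) asks whether Adam's rate survives this compression, and obtains the same exponent of $T$. However, SGD also has that exponent. The advantage of AdaGrad and Adam lies in their dependence on the entrywise scales, and there rank one can lose a polynomial factor (Section 4).

Shazeer & Stern (2018) formulated their method for general rank. They settled on rank one, where the factorization has a closed form that can be updated online. This leaves the following question.

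> *Can an efficient optimizer match the best rank-$r$ preconditioner, using only about as much memory as it takes to write that preconditioner down?*

The answer is yes for matrices and, under a standard hardness assumption, no for tensors.

- We give a polynomial-time optimizer with $\tilde O(r(m+n))$ bits that competes with every nonnegative rank-$r$ preconditioner within a factor $O(\sqrt{\log 2r})$.
- In the non-convex case, it finds stationary points at a rate governed by the sum of the noise scales. It uses one sample per step and needs no bound on the gradients.
- We show that its memory is nearly optimal among entrywise optimizers.
- For tensors of even order, we show that $\sqrt d$, which is Adafactor's budget on a square matrix, is the memory threshold for polynomial-time entrywise optimizers.

Sections 2 and 3 give related work and the setup, and Section 4 gives the algorithm. Sections 5–7 state the results, and Section 8 explains the ideas. Complete proofs are in the appendix.

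## 2 RELATED WORK

**Convergence of adaptive methods.** Competing with the best preconditioner in hindsight goes back to McMahan & Streeter (2010) and Duchi et al. (2011). Xie et al. (2025b) do so for families that come from a matrix algebra, which excludes low-rank entrywise preconditioners. Jiang et al. (2025) and Xie et al. (2025a) prove non-convex $\ell_1$ rates for AdaGrad and Adam, which store at least $mn$ numbers.

**Memory efficient algorithms.** SM3 (Anil et al., 2019), Extreme Tensoring (Chen et al., 2020) and Subset-Norm (Nguyen & Nguyen, 2024) have guarantees in terms of statistics over groups of entries fixed in advance. Sketchy (Feinberg et al., 2023) compresses a full covariance and uses at least linear memory. Adapprox (Zhao et al., 2024) uses higher-rank second moments, but we know of no competitive guarantee for it. Hu et al. (2026) relate state dimension to the error in a single update.

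**Sources of our techniques.** Our predictor is matrix Winnow (Warmuth, 2007), with the embedding used for online matrix completion by Hazan et al. (2012) and Herbster et al. (2016). Representing a learner by its mistakes comes from sample compression (Floyd & Warmuth, 1995). Our lower bound adapts the link between random parity constraints and tensor completion (Barak & Moitra, 2016), which concerns samples rather than memory.

## 3 PROBLEM SETUP

**Notations.** Let $m,n\ge2$, $d=mn$, $p=m+n$ and $1\le r\le d$. Entries are indexed by $e=(i,j)$. The norms $\|\cdot\|_1,\|\cdot\|_\infty$, quotients, roots and inequalities are entrywise. $\tilde O$ hides powers of $\log(dT)$.

Let $\mathcal H_r$ consist of the matrices with positive entries that are sums of $r$ nonnegative rank-one matrices. For $V\ge0$ define

$$\Phi_r(V)=\inf_{h\in\mathcal H_r}\Big(\|h\|_1\sum_e V_e/h_e\Big)^{1/2}.$$

Suppose $V$ is the sum of the squared gradients. Then $\Phi_r(V)$ is, up to a constant, the standard regret bound on a cube for gradient descent with the best fixed preconditioner in $\mathcal H_r$. It equals AdaGrad's bound $\sum_e\sqrt{V_e}$ when $\sqrt V$ has nonnegative rank at most $r$. It is at most $\|h\|_1$ whenever $\sqrt V\le h\in\mathcal H_r$.

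**Memory.** Our upper bounds count all memory except the weights and the current gradient. Biased coins and arithmetic on a constant number of gradient-valued registers are treated as exact.

**Assumptions.** Section 6 uses the following.

- **(A1)** $\|\nabla f(X)-\nabla f(Y)\|_1\le L\|X-Y\|_\infty$.
- **(A2)** $f(X_1)-\inf f\le\Delta$.
- **(A3)** $G_t=\nabla f(X_t)+\xi_t$, where $\xi_t$ has mean zero given the past.
- **(A4)** For an unknown $\sigma\in\mathcal H_r$ with $\|\sigma\|_1\le\tau$, we have $\mathbb E[\exp(\xi_{t,e}^2/\sigma_e^2)\mid\text{past}]\le\exp(1)$ for all $t,e$.

## 4 FROM ADAFACTOR TO RANK $r$

**The cost of rank one.** Adafactor's preconditioner lies in $\mathcal H_1$. Let $V$ be block diagonal with $r$ equal all-ones blocks, with rows and columns in unknown order. Then $\Phi_r(V)=d/r$, whereas the AM–GM inequality gives $\Phi_1(V)=d/\sqrt r$.

**Costs.** Our method maintains a nondecreasing matrix $H$ without storing it. In round $t$, each entry has a nonincreasing cost function $c_{t,e}\ge0$, which measures the harm done when $H_e$ is too small. The method samples entries in proportion to this cost and learns from them where to raise $H$.

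**Constants.** Given a ceiling $H_{\max}$, put

$$\theta=\tfrac1{100},\quad K=2\log_2r+10,\quad \Gamma=\lceil4\sqrt r\rceil+\Lambda+2,\quad k=\lceil2\Lambda p\Gamma^2\theta^{-2}\ln p\rceil.$$

Here $\Lambda$ is the least positive integer with $2^\Lambda\ge1000\,dT(k+d)$. Thus $\Lambda=O(\log dT)$ and $k=\tilde O(rp)$. Let $\epsilon_1=2^{-\Lambda}H_{\max}$ and $y_l=2^l\epsilon_1$. Band $l$ is the interval $[y_l,2y_l)$.

**State.** The state is a list of items $(e,y,\pm)$. The $a$-th item has weight $q_a=\epsilon_1(1+1/k)^{a-1}$, and $q$ always denotes the weight of the next item.

For $e=(i,j)$, let $z_e\in\mathbb R^p$ equal $1/\sqrt2$ at positions $i$ and $n+j$, and zero elsewhere. For $0\le l<\Lambda$, let $\Theta_l$ be the signed sum of $q_az_ez_e^\top$ over the items whose $y$ lies in band $l$. Using the matrix exponential, define

$$s_l(e)=\Gamma\big(z_e^\top\exp(\beta\Theta_l)z_e-1\big),\qquad \beta=\frac{\theta}{\Gamma q}.$$

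Let $\hat s_l(e)$ be the deterministic approximation from Lemma A.3, whose error is at most $\theta$. An entry is *active* if $H_e$ lies in a band $l<\Lambda$ and $\hat s_l(e)>4\theta$.

---

**Algorithm 1** Rank-$r$ preconditioner

Start with an empty list and $H_e=\epsilon_1$ for all $e$.

**Round $t$.** For each entry $e$, set $u=1$ and repeat until $u=0$:

1. Set $v=\min\{u,\,q/c_{t,e}(H_e)\}$ and $u\leftarrow u-v$.
2. *Pay* $x=v\,c_{t,e}(H_e)$.
3. With probability $x/q$, append $(e,H_e,+)$ and run Raise.

**Raise.** While an entry is active:

1. Take the lexicographically first active $e$. Set $y=H_e$ and $H_e\leftarrow y+\epsilon_1$.
2. With probability $\epsilon_1/q$, append $(e,y,-)$.

---

Payments are only an accounting device. We write $H_t$ for the matrix after round $t$, and $H_0$ for its initial value.

## 5 CONVERGENCE RESULT FOR CONVEX LOSSES

Let $\Pi$ be the projection onto $[-1,1]^{n\times m}$ and let $X_1=0$. The gradients satisfy $\|G_t\|_\infty\le1$ and may be random and depend on the past. Define

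$$\mathrm{Reg}_T=\max_{\|X\|_\infty\le1}\sum_{t=1}^T\langle G_t,X_t-X\rangle,\qquad V=\sum_{t=1}^T\mathbb E[G_t\odot G_t].$$

An optimizer is *$C$-competitive at rank $r$* if $\mathbb E\,\mathrm{Reg}_T\le C\Phi_r(V)+1$ for every such source of gradients.

**Theorem 5.1.** *Run Algorithm 1 with $H_{\max}=dT$ and $c_{t,e}(y)=G_{t,e}^2/y$, and set $X_{t+1}=\Pi(X_t-G_t/H_t)$. Stop updating if the list reaches length $c_0k\log(dT)$, for a large absolute constant $c_0$. This optimizer is $O(\sqrt{\log2r})$-competitive at rank $r$. It uses $\tilde O(r(m+n))$ bits and time polynomial in $d$ and $T$.*

The ratio does not depend on the dimension. In the block example, the bound improves on that of every rank-one preconditioner by a factor of order $\sqrt{r/\log 2r}$. Theorems 5.1 and 6.1 also hold when $\mathcal H_r$ is enlarged by all positive matrices of ordinary rank at most $\sqrt r$ (Remark A.1).

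## 6 NON-CONVEX STOCHASTIC OPTIMIZATION WITH UPDATE CLIPPING

We now clip the update entry by entry, and charge for the part that is clipped:

$$X_{t+1}=X_t-\eta\,\frac{G_t}{\max\{H_{t-1},|G_t|\}},\qquad c_{t,e}(y)=\lambda\,(|G_{t,e}|-y)_+. \tag{1}$$

**Theorem 6.1.** *Assume (A1)–(A4), and let $\bar\tau=4K\tau\sqrt{1+\ln T}$. Run Algorithm 1 with (1) and*

$$H_{\max}=\bar\tau,\qquad \eta=\sqrt{\frac{2\Delta}{LT}},\qquad \lambda=\frac{\bar\tau}{\sqrt{2\Delta LT}+\bar\tau}.$$

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_1=O\left(\Big(\frac{\Delta L\bar\tau^2}{T}\Big)^{1/4}+\frac{\sqrt{\Delta L}+\bar\tau}{\sqrt T}\right).$$

*For $\delta\in(0,1/2)$, with probability at least $1-\delta$ the run uses $\tilde O(r(m+n)\log(1/\delta))$ bits and time polynomial in $d$, $T$ and $\log(1/\delta)$.*

### 6.1 DISCUSSION OF THE PARAMETER DEPENDENCY

**Comparison with Adam.** With entrywise smoothness constants $L_e$, the leading term for Adam is $\tilde O\big((\Delta\|\sigma\|_1^2\sum_eL_e/T)^{1/4}\big)$ (Xie et al., 2025a). Since $L\le\sum_eL_e$, Theorem 6.1 matches it up to logarithms. That result needs only finite variance, whereas ours needs sub-Gaussian tails.

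**Dependency on $mn$ and $\epsilon_1$.** Neither appears in the rate. Beyond $r$, $T$ and the dimensions, tuning uses only the scalars $\Delta,L,\tau$. The bounds of Anonymous depend polynomially on $1/\epsilon_1$, on a gradient bound, and on the size of the iterates.

## 7 LOWER BOUNDS ON MEMORY

An *entrywise optimizer with $M$ bits* works as follows in the setting of Section 5. Before $G_t$ is drawn, it fixes a string $S_t\in\{0,1\}^M$, which may depend in any way on the past and the weights. It then computes step-sizes $\eta_t\ge0$ from $(t,S_t,G_t)$ and fresh coins, and sets $X_{t+1}=\Pi(X_t-\eta_t\odot G_t)$.

This covers the optimizer of Theorem 5.1. It also covers finite-precision, momentum-free Adafactor, SM3 and Extreme Tensoring.

**Theorem 7.1.** *Let $r\le n\le m$, $C\ge1$ and $T=400\lceil400C^2\rceil^3rm$. Every entrywise optimizer that is $C$-competitive at rank $r$ has*
$$M\ge c_1rm/C^8-\ln(100T)-1,$$
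*where $c_1>0$ is an absolute constant.*

Now let the weights form an order-$\kappa$ tensor with $d=n^\kappa$ entries. Define $\mathcal H_r$ using sums of $r$ nonnegative rank-one tensors. Such a preconditioner has only $r\kappa d^{1/\kappa}$ parameters.

We use the sparse learning-parity-with-noise assumption, which goes back to Feige (2002) and Alekhnovich (2003). A sample consists of uniformly random distinct indices $i_1,\dots,i_\kappa\in[n_0]$ and a bit $b$. In the *null* case $b$ is uniform. In the *planted* case
$$b=x_{i_1}+\dots+x_{i_\kappa}+\xi\pmod 2,$$
where the uniform secret $x\in\mathbb F_2^{n_0}$ is shared by all samples and the noise bits $\xi$ are independent Bernoulli$(\nu)$.

- **(H$_\kappa$)** There is $\nu\in(0,1/2)$ such that, for every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm given $\lceil n_0^{\kappa/2-\delta}\rceil$ samples distinguishes the two cases with advantage bounded away from zero.

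Sum-of-squares lower bounds support this threshold (Kothari et al., 2017).

**Theorem 7.2.** *Let $\kappa\ge3$ and assume (H$_\kappa$). There is $c_2$, depending only on $\nu$, such that the following holds for all fixed $C\ge1$, $r\ge(2C)^{c_2\kappa}$ and $\delta\in(0,1/2)$. No entrywise optimizer with at most $d^{1/2-\delta}$ bits and running time polynomial in $d$ and $T$ is $C$-competitive at rank $r$ for all large $n$. This holds already for a horizon $T=O(d)$.*

**Discussion of Theorem 7.2.** For even $\kappa$, unfolding to a $\sqrt d\times\sqrt d$ matrix does not increase nonnegative rank. Hence, for large fixed $r$, polynomial-time entrywise optimizers face a threshold:

| Memory | Competitive ratio |
|---|---|
| $\tilde O(\sqrt d)$ | $O(\sqrt{\log r})$ is attained |
| $d^{1/2-\delta}$ | at least $r^{\Omega(1/\kappa)}$, under (H$_\kappa$) |

The hard instances have a good preconditioner described by $O(n)$ bits. The obstacle is the time needed to find a short description.

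## 8 SUMMARY OF PROOF CHALLENGES AND TECHNIQUES

**Challenge I. The target class is non-convex.** Nonnegative matrix factorization is NP-hard (Vavasis, 2009). The usual convex relaxation costs memory $\gamma_2^2(m+n)$, where $\gamma_2$ is the factorization norm. This norm can be $r$ for a sum of $r$ rectangle indicators, and unbounded when the scales vary.

**Solution.** We dominate the level sets of $h$ instead of approximating $h$. Entries where a heavy row meets a heavy column are few, so we cover them all. On the remaining entries, truncating each component leaves norm $O(\sqrt r)$. Only $O(\log 2r)$ levels are costly for any entry (Lemma A.1).

**Challenge II. The preconditioner must be monotone and small.** A learner's predictions fluctuate, and their running maximum could be large and expensive to store.

**Solution.** Every increase of $H$ is fed back as a negative example. Each height is crossed only once, so these examples cost the comparator at most $K\|h\|_1$. One potential then bounds both the payments and $\|H\|_1$. Sampling keeps the list short.

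**Challenge III. Hardness of search must imply regret.**

**Solution.** We turn parity samples into noisy coordinates that need small steps, while all other coordinates need large steps. Planted samples lie mostly in a small set of low rank. Null samples cannot be separated from the other coordinates by any short state. The optimizer's loss therefore distinguishes the two cases.

## 9 CONCLUSIONS

Low-rank entrywise preconditioners for matrices can be matched in polynomial time with nearly optimal memory. For tensors of even order, under (H$_\kappa$), unfolding into a matrix gives the best memory exponent available to an efficient entrywise optimizer.

**Limitations.** The running time is a polynomial of high degree, so Algorithm 1 is not yet practical, and we report no experiments. Our rank condition concerns the preconditioner $\sqrt V$, which for $r>1$ differs from a rank condition on $V$. The lower bounds do not cover momentum, and Theorem 7.2 is conditional. We have no matching upper bound for odd order.

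# A PROOF DETAIL FOR ALGORITHM 1

## A.1 PRELIMINARY

The factorization norm $\gamma_2(W)$ is the least $\gamma$ such that $W_{ij}=\langle\alpha_i,\alpha'_j\rangle$ for Hilbert space vectors of squared length at most $\gamma$. It is a norm. We also use the Golden–Thompson inequality: for symmetric matrices,
$$\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B).$$

## A.2 TECHNICAL LEMMAS

**Lemma A.1.** *Let $h\in\mathcal H_r$ with $\|h\|_1\le H_{\max}$. There are nonnegative matrices $W_0,\dots,W_{\Lambda-1}$ such that*

$$W_{l,e}\ge1\ \text{ if }h_e>y_l,\qquad \gamma_2(W_l)\le\Gamma,\qquad \sum_ly_l\|W_l\|_1\le K\|h\|_1.$$

*Proof.* Write $h=\sum_{s\le r}u^s(v^s)^\top$ with nonnegative factors and $\|u^s\|_1=\|v^s\|_1$. Round $\sum_su_i^s$ and $\sum_sv_j^s$ up to integer powers of two, and call the results $a_i$ and $b_j$. By Cauchy–Schwarz,

$$h_{ij}\le a_ib_j,\qquad \sum_{ij}a_ib_j\le4\Big(\sum_s\|u^s\|_1\Big)^2\le4r\|h\|_1. \tag{2}$$

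Fix $y=y_l$ and define

$$F_{ij}=\sum_s\frac{2u_i^sv_j^s}{y+u_i^sv_j^s},\qquad W_{l,ij}=F_{ij}\mathbf 1\{y<a_ib_j\le ry\}+\mathbf 1\{a_ib_j>ry\}.$$

Since $\min\{1,x\}\le2x/(1+x)\le2x$, we have $\min\{1,h/y\}\le F\le2h/y$. Together with (2), this gives the first claim.

For the second claim, note that for $u,v>0$,

$$\frac{2uv}{y+uv}=\int_0^\infty\big(\sqrt2\,u\exp(-ux)\big)\big(\sqrt2\exp(-yx/v)\big)\,dx.$$

The two factors have squared $L^2$ norms $u$ and $v/y$. When $u$ or $v$ vanishes, take the corresponding factor to be zero. A direct sum over $s$ gives $F_{ij}=\langle\alpha_i,\alpha_j'\rangle$ with $\|\alpha_i\|^2\le a_i$ and $\|\alpha'_j\|^2\le b_j/y$.

Let $\{\delta_z\}$ be orthonormal vectors indexed by the powers of two. Then $\mathbf 1\{a_ib_j=z\}=\langle\delta_{a_i},\delta_{z/b_j}\rangle$ has $\gamma_2\le1$. Moreover,

$$F_{ij}\mathbf 1\{a_ib_j=z\}=\sqrt{z/y}\,\Big\langle\frac{\alpha_i}{\sqrt{a_i}}\otimes\delta_{a_i},\ \frac{\alpha_j'}{\sqrt{b_j/y}}\otimes\delta_{z/b_j}\Big\rangle$$

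has $\gamma_2\le\sqrt{z/y}$. Summing over $z\le ry$ bounds the norm of the first part of $W_l$ by $4\sqrt r$. By (2), the second part involves only the $\Lambda+2$ powers of two in $(ry,2^{\Lambda+2}ry]$. Hence $\gamma_2(W_l)\le\Gamma$.

For the last claim, fix $(i,j)$. At most $\log_2r+1$ levels satisfy $a_ib_j/r\le y_l<a_ib_j$, and each contributes at most $2h_{ij}$. The levels with $y_l<a_ib_j/r$ contribute at most $2a_ib_j/r$ in total. Sum over entries and use (2). ∎

**Remark A.1.** Suppose instead that $h>0$ has ordinary rank $\rho\le\sqrt r$. Lewis (1978) gives a factorization $h_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^\rho$ with $\sum_iu_iu_i^\top/\|u_i\|=I$. Taking traces gives $\sum_i\|u_i\|=\rho$. Also
$$\|v_j\|^2=\sum_ih_{ij}^2/\|u_i\|\le\|v_j\|\sum_ih_{ij}.$$
So (2) holds, with $\rho$ in place of $r$, when $a_i,b_j$ are the rounded lengths $\|u_i\|,\|v_j\|$. Repeat the construction with $F=h/y$ and cutoff $\rho y$. The piece at $z$ has $\gamma_2\le z/y$, and these bounds sum to at most $2\rho$. Thus Lemma A.1 holds for $h$.

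For a fixed $h$, split the total payment as $R=R_<+R_\ge$, according to whether $H_e<h_e$ or $H_e\ge h_e$ when the payment is made.

**Lemma A.2.** *Let $h\in\mathcal H_r$ be deterministic with $\|h\|_1\le H_{\max}$, and suppose $\mathbb ER<\infty$. Then*

$$\mathbb E\Big[R_<+\frac{\|H_T\|_1}{200}\Big]\le2K\|h\|_1+\frac{H_{\max}}{1000\,dT}+\frac{\mathbb ER_\ge}{10}. \tag{3}$$

*The final length $J$ of the list satisfies*

$$\mathbb E(1+1/k)^J\le1+\mathbb E\big[R+\|H_T\|_1\big]/\epsilon_1. \tag{4}$$

*Proof.* Let $Q^+$ and $Q^-$ be the total weights of the positive and negative items. Since $q_{a+1}=q_a+q_a/k$,

$$kq=k\epsilon_1+Q^++Q^-. \tag{5}$$

**Upper bound on a potential.** Define
$$P=\frac\Gamma\beta\sum_{l<\Lambda}\big(\operatorname{tr}\exp(\beta\Theta_l)-p\big),$$
which starts at zero. Decreasing $\beta$ cannot increase $P$, because $(\exp(\beta x)-1)/\beta$ is nondecreasing in $\beta$.

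Since $z_ez_e^\top$ is a projection, Golden–Thompson shows that an item in band $l<\Lambda$ changes $P$, at fixed $\beta$, by at most

$$\frac{\exp(\pm\beta q)-1}{\beta}\,\big(\Gamma+s_l(e)\big).$$

Recall that $\beta q=\theta/\Gamma$.

- A positive item is appended only when no entry is active. Then $s_l(e)\le5\theta$, and the change is at most $q(1+\theta/\Gamma)(\Gamma+5\theta)\le q(\Gamma+7\theta)$.
- A negative item has $s_l(e)\ge3\theta$. The change is at most $-q(1-\theta/\Gamma)(\Gamma+3\theta)\le-q(\Gamma+\theta)$.

Write $\sum_+$ and $\sum_-$ for sums over the positive and negative items in bands below $\Lambda$. We have shown

$$P\le\sum\nolimits_+q_a(\Gamma+7\theta)-\sum\nolimits_-q_a(\Gamma+\theta). \tag{6}$$

**Lower bound on the potential.** Take the Gram matrix of a factorization of $W_l$ and increase its diagonal entries to $\Gamma$. This gives $Z_l\succeq0$ with trace $p\Gamma$ and $z_e^\top Z_lz_e=\Gamma+W_{l,e}$. Apply $\exp(x)\ge p(1+x-\ln p)$ to the largest eigenvalue of $\beta\Theta_l$. This yields

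$$\sum_l\langle Z_l,\Theta_l\rangle\le p\Gamma\sum_l\lambda_{\max}(\Theta_l)\le P+\frac{\Lambda p\Gamma\ln p}{\beta}\le P+\frac\theta2kq.$$

The left side equals $\sum_+q_a(\Gamma+W_{l,e})-\sum_-q_a(\Gamma+W_{l,e})$. Using (5) and (6), the terms in $\Gamma$ cancel:

$$\sum\nolimits_+q_aW_{l,e}+\frac\theta2Q^-\le\sum\nolimits_-q_aW_{l,e}+\frac{15\theta}2Q^++\frac\theta2k\epsilon_1. \tag{7}$$

**Taking expectations.** Given the past, a coin in a round appends expected weight $x$, and a coin in Raise appends expected weight $\epsilon_1$. Hence
$$\mathbb EQ^+=\mathbb ER,\qquad \mathbb EQ^-=\mathbb E\|H_T\|_1-d\epsilon_1.$$
With (5), this proves (4).

If $H_e<h_e$, then $H_e$ lies in a band $l<\Lambda$ with $y_l<h_e$, so $W_{l,e}\ge1$. Thus $\mathbb E\sum_+q_aW_{l,e}\ge\mathbb ER_<$.

An entry rises by at most $y_l$ in total within band $l$. Thus $\mathbb E\sum_-q_aW_{l,e}\le\sum_ly_l\|W_l\|_1\le K\|h\|_1$. Now (7) gives

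$$0.925\,\mathbb ER_<+0.005\,\mathbb E\|H_T\|_1\le K\|h\|_1+0.075\,\mathbb ER_\ge+0.005(k+d)\epsilon_1.$$

The choice of $\Lambda$ gives $(k+d)\epsilon_1\le H_{\max}/(1000dT)$, and (3) follows. ∎

**Lemma A.3.** *While the list has length at most $J$, Algorithm 1 can be run in $O((J+p)\log(dT))$ bits and time polynomial in $d,T,J$.*

*Proof.* **Scores.** Assume inductively that the earlier scores were accurate, so that (6) holds. By (5) and (6),
$$\|\beta\Theta_l\|_{\rm op}\le k,\qquad \operatorname{tr}\exp(\beta\Theta_l)\le2k.$$
For $|x|\le k$ we have $0\le\exp(x)-(1+x/k^4)^{k^4}\le\exp(x)x^2/k^4$. So replacing the exponential by $(I+\beta\Theta_l/k^4)^{k^4}$ changes a score by at most $2\Gamma/k\le\theta/2$.

Apply this power to $z_e$ by repeated multiplication, scanning the list each time and keeping $O(1)$ vectors of length $p$. Every intermediate power has norm at most $2k$. The relative weights $q_a/q$ decay geometrically, so only the last $O(k\log k)$ items matter at inverse-polynomial precision. Therefore $O(\log k)$-bit arithmetic keeps the additional error below $\theta/2$. This defines $\hat s_l(e)$ as a deterministic function of the list.

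**Entries of $H$.** Call a period in which the list is unchanged a *stage*. Scores are constant within a stage. Raise therefore visits the entries in order and lifts each until it is inactive.

If the stage ends with $(e,y,-)$, then the entries before $e$ were lifted fully, $e$ stopped at $y+\epsilon_1$, and later entries were untouched. If it ends with a positive item, all entries were lifted fully. In the current stage, the position of Raise supplies the same information.

Hence any single entry of $H$ can be recomputed from the scores of that entry under the successive prefixes of the list. Finally, there are at most $d2^\Lambda$ raises and $dT+J$ payments. ∎

# B PROOF OF THEOREM 5.1

First ignore the cap on the list. Since projection is nonexpansive, each entry satisfies

$$G_{t,e}(X_{t,e}-X_e)\le\frac{H_{t,e}}2\big[(X_{t,e}-X_e)^2-(X_{t+1,e}-X_e)^2\big]+\frac{G_{t,e}^2}{2H_{t,e}}.$$

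The payment for $(t,e)$ is an average of values $c_{t,e}(y)$ with $H_{t-1,e}\le y\le H_{t,e}$. It is therefore at least $G_{t,e}^2/H_{t,e}$, and its contribution to $R_\ge$ is at most $G_{t,e}^2/h_e$. Since $H_t$ is nondecreasing, summation gives $\mathrm{Reg}_T\le2\|H_T\|_1+R/2$. By (3),

$$\mathbb E\,\mathrm{Reg}_T\le800K\|h\|_1+41\sum_eV_e/h_e+0.4.$$

The case $V=0$ is trivial. Otherwise let $\Phi(h)=(\|h\|_1\sum_eV_e/h_e)^{1/2}$. The all-ones matrix has $\Phi(h)\le d\sqrt T$, so we may restrict the infimum to such $h$. Rescale $h$ so that $\|h\|_1=\Phi(h)/\sqrt K\le H_{\max}$. Taking the infimum gives

$$\mathbb E\,\mathrm{Reg}_T\le841\sqrt K\,\Phi_r(V)+0.4.$$

We have $R\le dT/\epsilon_1$ and $\|H_T\|_1\le d^2T$, so the right side of (4) is polynomial in $dT$. For large $c_0$, Markov's inequality shows that the cap is reached with probability at most $1/(8dT)$. Since $|\mathrm{Reg}_T|\le2dT$, the cap changes the expectation by at most $1/2$. Lemma A.3 gives the time and memory bounds. ∎

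# C PROOF DETAIL FOR THE NON-CONVEX CASE

## C.1 A TECHNICAL LEMMA

**Lemma C.1.** *Let $g=\mu+\xi$ with $\mathbb E\xi=0$, and let $H,h>0$ be scalars. Define*

$$\psi=\frac g{\max\{H,|g|\}},\qquad\phi=\frac{\mu^2}{\max\{H,|\mu|\}},\qquad \bar H=\max\{H,h\},$$

$$b=\mathbb E(\min\{|g|,h\}-H)_+,\qquad v=\mathbb E(|\xi|-h/4)_+.$$

*Then $\mathbb E(|g|-\bar H)_+\le\phi+v$ and $\mu\,\mathbb E\psi\ge\phi/2-2b-2v$.*

*Proof.* By symmetry assume $\mu\ge0$. We have

$$\mathbb E(|g|-\bar H)_+\le(\mu-\bar H/2)_++v. \tag{8}$$

Since $(\mu-H/2)_+\le\phi$, the first claim follows.

Suppose $\mu\le\bar H/2$, and put $x=\mathbb E(|g|-H)_+$. By (8),
$$x=b+\mathbb E(|g|-\bar H)_+\le b+v.$$
Also $|g-H\psi|=(|g|-H)_+$, so $\mu-H\mathbb E\psi\le x$. There are three cases.

- If $\mu\le H$, then $\mu\mathbb E\psi\ge\phi-x$.
- If $\mu>H$ and $\mathbb E\psi\ge0$, then $\mu(1-\mathbb E\psi)\le x$.
- If $\mu>H$ and $\mathbb E\psi<0$, then $\mu(1-\mathbb E\psi)\le2\mu\le2x$.

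In each case $\mu\mathbb E\psi\ge\phi-2b-2v$.

Now suppose $\mu>\bar H/2$. Checking the ranges $g<0$, $0\le g\le2\mu$ and $g>2\mu$ separately gives
$$\mu\psi\ge g/2-2(|\xi|-\mu/2)_+.$$
Since $\mu/2>h/4$, we obtain $\mu\mathbb E\psi\ge\mu/2-2v\ge\phi/2-2v$. ∎

## C.2 PROOF OF THEOREM 6.1

Put $a=\sqrt{1+\ln T}$, $h=4a\sigma$ and $A=\sqrt{2\Delta LT}$. Then $K\|h\|_1\le\bar\tau$.

Apply Lemma C.1 conditionally on the past, with $g=G_{t,e}$, $H=H_{t-1,e}$ and the scalar $h_e$. Let $S$ and $B$ be the expected sums of $\phi$ and $b$ over all $t,e$. The iterates stay within $\ell_\infty$ distance $\eta T$ of $X_1$, so $S$ and $\mathbb ER$ are finite. By (A4),

$$v\le\sigma_e\int_a^\infty\exp(1-u^2)\,du\le\sigma_e/T.$$

Hence the terms $v$ sum to at most $\tau$.

**Descent.** Each step has $\ell_\infty$ norm at most $\eta$. By (A1), (A2) and Lemma C.1,

$$S/2-2B-2\tau\le\Delta/\eta+L\eta T/2=A. \tag{9}$$

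**Estimating the payments.** The contribution of $(t,e)$ to $R_\ge$ is at most $\lambda(|G_{t,e}|-\max\{H_{t-1,e},h_e\})_+$. Lemma C.1 gives $\mathbb ER_\ge\le\lambda(S+\tau)$. By (3),

$$\mathbb E\big[R_<+\|H_T\|_1/200\big]\le3\bar\tau+\lambda(S+\tau)/10. \tag{10}$$

**Estimating $B$.** With $x=\min\{|G_{t,e}|,h_e\}$,

$$(x-H_{t-1,e})_+\le(x-H_{t,e})_++\min\{H_{t,e},h_e\}-\min\{H_{t-1,e},h_e\}.$$

If the first term on the right is positive, then $H_{t,e}<h_e$. In that case the whole payment for $(t,e)$ belongs to $R_<$, and it is at least $\lambda(x-H_{t,e})_+$. The other terms telescope. By (10),

$$B\le\mathbb ER_</\lambda+\|h\|_1\le4(A+\bar\tau)+(S+\tau)/10.$$

**Putting together.** Substituting into (9) and using $\tau\le\bar\tau/40$ gives $S\le30(A+\bar\tau)$. Consequently $\mathbb ER=O(\bar\tau)$ and $\mathbb E\|H_T\|_1\le1220\bar\tau$.

Since $|\mu|\le\phi+\sqrt{H\phi}$, Cauchy–Schwarz gives

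$$\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|_1\le\frac ST+\sqrt{\frac{1220\,\bar\tau S}T}.$$

This is the stated rate. Finally, (4) gives $\mathbb E(1+1/k)^J=O(2^\Lambda)$. So $J=O(k\log(dT/\delta))$ with probability at least $1-\delta$, and Lemma A.3 applies. ∎

# D PROOF DETAIL FOR THE LOWER BOUNDS

## D.1 PRELIMINARY

Let $\Omega$ be a set of $D$ entries, and put

$$w=\lceil400C^2\rceil,\qquad\zeta=\frac1{400w^2},\qquad T=\frac{wD}\zeta.$$

Given a list $e_1,\dots,e_N\in\Omega$ with underlying set $F$, define

$$f(X)=\frac{1-\zeta}{4N}\sum_{j=1}^NX_{e_j}^2+\frac\zeta D\sum_{e\in\Omega\setminus F}(1-X_e).$$

On the cube, $f$ is convex, takes values in $[0,1]$, and has minimum zero. Write $E_e$ for the indicator array of $e$. The following oracle is unbiased.

- With probability $\zeta$, draw $e$ uniformly from $\Omega$. Return $-E_e$ if $e\notin F$, and zero otherwise.
- Otherwise, in a *noisy round*, draw $j$ uniformly. Return $E_{e_j}$ with probability $1/2+X_{e_j}/4$, and $-E_{e_j}$ otherwise.

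Let $\mathcal E=\sum_{t\le T}f(X_t)$. By convexity, $\mathbb E\mathcal E\le\mathbb E\,\mathrm{Reg}_T$.

## D.2 TECHNICAL LEMMAS

**Lemma D.1.** *Suppose the $e_j$ are independent and uniform on $\Omega$, and*
$$18w^2\big(M+\ln(100T)\big)\le N\le\zeta D.$$
*Then every entrywise optimizer with $M$ bits has $\mathbb E\mathcal E\ge0.3\,wD$.*

*Proof.* Let $\varphi_{t,S}(e)\in[0,1]$ be the mean of $\min\{\eta_{t,e},1\}$ when the state is $S$ and the gradient is $-E_e$. These $T2^M$ functions do not depend on the list. By Hoeffding's inequality and a union bound, with probability at least $0.99$,

$$\frac1N\sum_j\varphi_{t,S}(e_j)\ge\frac1D\sum_{e\in\Omega}\varphi_{t,S}(e)-\frac1{6w}\quad\text{for all }t,S. \tag{11}$$

Fix such a list. It suffices to show $\mathbb E\mathcal E\ge wD/3$. Put
$$\bar u=\frac1{TD}\sum_t\sum_{e\in\Omega}\mathbb E\varphi_{t,S_t}(e).$$

**Small steps: $\bar u\le1/(2w)$.** Entries of $\Omega\setminus F$ only move upward from zero. Their expected total movement is at most $\zeta T\bar u\le D/2$. Hence

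$$\mathbb E\mathcal E\ge\frac{\zeta T}D\,(D-N-D/2)\ge wD/3.$$

**Large steps: $\bar u>1/(2w)$.** In a noisy round, let $x$ and $x'$ be the values of the chosen entry before and after the step. Whether or not the projection acts, $|x|+|x'|\ge\min\{\eta_{t,e},1\}$.

Given the past, each $j$ is chosen with a negative gradient with probability at least $1/(8N)$. By Jensen's inequality and (11),

$$\mathbb E\sum_{\rm noisy}(x^2+x'^2)\ge\frac1{16N}\sum_{t,j}\mathbb E\,\varphi_{t,S_t}(e_j)^2\ge\frac T{144w^2}.$$

Each $x'$ is the $x$ of the next noisy round on the same entry, apart from at most $N$ final values. Also $\mathbb E\sum_{\rm noisy}x^2\le4\mathbb E\mathcal E$. Therefore
$$8\,\mathbb E\mathcal E+N\ge400wD/144,$$
which gives $\mathbb E\mathcal E\ge wD/3$. ∎

**Lemma D.2.** *Suppose a random list comes with an $h\in\mathcal H_r$ such that $\|h\|_1\le3\zeta D$, $h\ge\zeta$ on $\Omega$, and $\mathbb E[1/h_{e_j}]\le2$ for all $j$. Then an optimizer that is $C$-competitive at rank $r$ has $\mathbb E\mathcal E\le0.2\,wD$.*

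*Proof.* Given the list and $h$,
$$\sum_eV_e/h_e\le T+\frac TN\sum_j1/h_{e_j}.$$
The right side has mean at most $3T$. By Jensen's inequality, $\mathbb E\Phi_r(V)\le\sqrt{9\zeta DT}=3D\sqrt w$. Since $C\le\sqrt w/20$, we get $\mathbb E\mathcal E\le0.15wD+1\le0.2wD$. ∎

## D.3 PROOF OF THEOREM 7.1

Let $\Omega$ be the first $r$ rows, so $D=rm$. Draw $N=\lfloor\zeta D\rfloor$ entries uniformly. Put $h=\mathbf 1_F+\zeta$ on $\Omega$, and let every other row be a sufficiently small positive multiple of the first. Then $h\in\mathcal H_r$ satisfies the conditions of Lemma D.2.

The conclusions of Lemmas D.1 and D.2 are incompatible, so $N<18w^2(M+\ln(100T))$. Rearranging and using $w\le401C^2$ proves the theorem. ∎

## D.4 PROOF OF THEOREM 7.2

Let $\ell=\lceil2\ln(1/\zeta)/(1/2-\nu)^2\rceil$. Choose $c_2$, depending only on $\nu$, so that $2^\ell\le(2C)^{c_2}$ for all $C\ge1$. Then $2^{\ell\kappa}\le r$. Suppose an optimizer as in the theorem exists.

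**Longer labels.** Consider $N=\lceil n_0^{\kappa/2-\delta}\rceil$ samples with labels in $\mathbb F_2^\ell$. In the planted case, each label position has its own independent secret and noise. In the null case, all labels are uniform.

A distinguisher for this problem gives one for (H$_\kappa$), with the advantage divided by $\ell$. To see this, put the challenge bits in a uniformly random position. Generate the earlier positions as planted and the later ones as null. The differences between consecutive hybrids telescope. Since $\ell$ is constant, it suffices to achieve constant advantage with long labels.

**Samples as entries.** Index each mode by $[n_0]\times\mathbb F_2^\ell$, so $n=2^\ell n_0$. Map a sample $(i_1,\dots,i_\kappa,b)$ to the entry
$$\big((i_1,b_1),\dots,(i_\kappa,b_\kappa)\big),$$
where $b_1,\dots,b_\kappa$ are uniform subject to having sum $b$. Let $\Omega$ be the set of entries with distinct $i_1,\dots,i_\kappa$. For large $n_0$, we have $D\ge2d/3$.

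Run the optimizer on the problem of Section D.1, and output "null" with probability $\mathcal E/T$. Since $T=O(d)$, this takes polynomial time, up to negligible error in simulating the coins.

**Null case.** The entries are independent and uniform on $\Omega$. Also $M+\ln(100T)=o(N)$ and $N=o(D)$. Lemma D.1 gives $\mathbb E\mathcal E\ge0.3wD$ for large $n_0$.

**Planted case.** Let $x_i\in\mathbb F_2^\ell$ collect the secret bits of variable $i$. Color the index $(i,b)$ by $x_i+b$. Let $\mathcal A$ be the set of entries whose $\kappa$ colors sum to a vector of Hamming weight at most $(1/4+\nu/2)\ell$.

For a uniform entry of the tensor, the color sum is uniform. For a sampled entry, it is that sample's noise vector. Hoeffding's inequality and the choice of $\ell$ give

$$|\mathcal A|\le\zeta d,\qquad \Pr[e_j\notin\mathcal A]\le\zeta.$$

The tensor $h=\mathbf 1_{\mathcal A}+\zeta$ is constant on each of the $2^{\ell\kappa}$ products of color classes, so $h\in\mathcal H_r$. Moreover $\|h\|_1\le2\zeta d\le3\zeta D$ and $\mathbb E[1/h_{e_j}]\le2$. Lemma D.2 gives $\mathbb E\mathcal E\le0.2wD$.

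The two output probabilities differ by at least $0.1wD/T=\zeta/10$, a positive constant. This contradicts (H$_\kappa$). ∎
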